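# QUANTILE INTERVALS AND THE LIMITS OF RANK TESTS FOR SPARSE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

We study when ranks can reveal that a small fraction $\varepsilon$ of $n$ pairs follows a given copula while the other pairs have independent coordinates. We define an index that cuts a quantile interval holding about $N$ observations into about $N^{1/2}$ slices, and records the largest chi-square signal per interval over products of unions of such intervals. Suppose that $n\varepsilon^2\log^3 n\to0$, and that either the alternative has a bounded copula density or $\varepsilon=o(n^{-2/3}/\log n)$. The contaminating copula is otherwise arbitrary and may change with $n$. Then every rank test is asymptotically powerless if the index is $o(\log^{-3}n)$, and a rank scan built from the alternative is consistent if the index grows faster than $\log^2n$. The unions cannot be replaced by single intervals. We construct a fully specified alternative whose signal tends to zero on every product of two single intervals, but which is detectable from ranks. Under the partite planted clique conjecture, no polynomial-time rank test detects it, although one pass through the data suffices when the margins are known.

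*MSC subject classifications:* Primary 62G10, 62H20; secondary 68Q17.

*Keywords and phrases:* copula, detection boundary, interval quantile independence, planted clique, rank test, sparse mixture.

## 1. Introduction

Let $Y_1$ and $Y_2$ have continuous distribution functions $F_1$ and $F_2$, and let $U=F_1(Y_1)$ and $V=F_2(Y_2)$ be their quantile levels. The law $P$ of $(U,V)$ is the copula. Under independence it is the uniform law $\Pi$ on the unit square. Zhu, Zhang and Xu [15] proposed to look for dependence on a product $\mathcal I_1\times\mathcal I_2$ of sets of quantile levels. They gave a rank test for each choice of these sets and derived its power against departures of order $n^{-1/2}$. They also raised the problem of finding the most powerful test against given alternatives. This leads to two questions: which intervals should be examined, and can some other use of the ranks do much better than examining intervals?

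We study these questions for the problem

$$H_0:P=\Pi\quad\text{versus}\quad H_1:P=(1-\varepsilon)\Pi+\varepsilon G.\tag{1.1}$$

Here $G$ is a specified copula, possibly singular, and both $G$ and $\varepsilon$ may depend on $n$. Our interest is in the sparse range $\varepsilon\ll n^{-1/2}$.

With known margins, (1.1) can be tested consistently exactly when $n$ times the squared Hellinger distance between $P$ and $\Pi$ diverges. That criterion does not apply to ranks, because ranks are dependent. Hoeffding's formula [11] gives the most powerful rank test, but as an integral over $2n$ order statistics, from which the power is hard to read off. The following two situations, both treated below, show that the answer depends on where the dependence lies.

1. **Dependence that tightens near one quantile.** The contaminating pairs agree more and more closely as their level approaches some $\tau\in(0,1)$. The detection boundary is then determined by an interval that shrinks to $\tau$ at a particular rate.

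2. **Dependence shared by many intervals.** No product of two intervals carries an appreciable signal, but many such products have sides in common. Together they are detectable.

Detection of sparse mixtures under a known null law is well understood; see [9], and [8] for general mixing components. The closest work with unknown margins is that of Arias-Castro, Huang and Verzelen [2]. They treat Gaussian $G$ with $\varepsilon=n^{-\beta}$, and show that a rank version of higher criticism attains the known-margin boundary for $\beta<3/4$. Their lower bound is the one for known margins, so it does not measure what is lost by ranking. Scans of local contingency tables were used to test independence in [14]. Our problem also resembles the detection of a submatrix [7], and the detection or recovery of a hidden path [1, 13]. Here the hidden paths are the two empirical quantile processes.

In this article we define an index $\Lambda_n$, computed directly from $P$, that takes the place of the Hellinger criterion for rank tests of (1.1). Assume that $n\varepsilon^2\log^3n\to0$, and that either $P$ has a bounded density or $\varepsilon=o(n^{-2/3}/\log n)$. We prove that $\Lambda_n$ decides detectability up to logarithmic factors. Within this range and up to these factors, no rank test improves on a scan over unions of quantile intervals. No smoothness, monotonicity or parametric form is required of $G$. We then show that the unions are necessary and that, if the partite planted clique conjecture holds, unknown margins alone can make a bivariate testing problem computationally hard.

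Section 2 defines the index, states the lower and upper bounds and works out two examples. Section 3 treats the computational question, and Section 4 concludes. All proofs are in the Appendices.

## 2. A Sliced Interval Index

### 2.1. Some notations

Let $(U_i,V_i)$, $i=1,\dots,n$, be independent with law $P$, where $n\ge3$. Let $R=(R_i)$ and $S=(S_i)$ be the ranks of the two coordinates. They coincide almost surely with the ranks of the original observations. A *rank test* is a possibly randomized test based on $(R,S)$. This includes the tests of [15], even when their intervals are selected using the ranks.

Write $\mathbb P_0$ and $\mathbb P_1$ for the laws of $(R,S)$ under $H_0$ and $H_1$, and $\delta_n$ for their total variation distance. Thus $\delta_n$ is the largest value of power minus size among rank tests. All rank tests are asymptotically powerless when $\delta_n\to0$, and a consistent one exists when $\delta_n\to1$.

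We write $L=\log n$, $\mathbf 1$ for an indicator, and $|\cdot|$ for length, area or cardinality. The letter $K$ denotes a positive absolute constant that may change from line to line, while $K_0,K_1,K_2$ are fixed absolute constants.

### 2.2. The rationale

Put $\omega(t)=(Lt/n)^{1/2}+L/n$. Call a sample of $n$ points in $(0,1)$ *regular* if its empirical distribution function $F_n$ satisfies

$$|F_n(y)-F_n(x)-(y-x)|\le K_0\,\omega(y-x)\quad\text{for all }0\le x\le y\le1.\tag{2.1}$$

We fix $K_0$ so that a uniform sample is regular with probability at least $1-n^{-2}$; see Appendix A.

The index is motivated as follows. Take an interval of length $\ell$, and suppose we are told how many observations lie to its left. By (2.1), the ranks then locate the levels inside the interval to within about $(\ell/n)^{1/2}$. This is much finer than the usual $n^{-1/2}$ when $\ell$ is small. The count is in fact unknown, but trying all its values costs only a logarithmic factor. The cost is paid once for each interval, whereas signal is collected from each *pair* of intervals. We should therefore maximize the signal per interval.

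Let $b=\lceil\log_4n\rceil$, and let $\bar r$ be the largest integer with $4^{-\bar r}\ge L/n$. For $0\le r\le\bar r$ put

$$\ell_r=4^{-r},\qquad h_r=2^{-r-b},\qquad\text{so that}\qquad\tfrac12(\ell_r/n)^{1/2}<h_r\le(\ell_r/n)^{1/2}.$$

The *intervals* of level $r$ are the sets $((j-1)\ell_r,j\ell_r]\subseteq(0,1]$. Each is divided into *slices* of length $h_r$. A *window* $\mathcal I$ consists of a level and a nonempty union of intervals of that level, and $\#\mathcal I$ is the number of these intervals.

Given windows $\mathcal I_1$ and $\mathcal I_2$, possibly of different levels, a *cell* is a product $J=J_1\times J_2$ of a slice of $\mathcal I_1$ and a slice of $\mathcal I_2$. With $P$ as in $H_1$, put

$$\Delta_J=P(J)/|J|-1,\qquad\phi_J=\min\{\max(\Delta_J,0),1\}.$$

Summing over the cells, define

$$\Lambda(\mathcal I_1,\mathcal I_2)=n\sum_J\frac{\operatorname{cov}^2\{\mathbf 1(U\in J_1),\mathbf 1(V\in J_2)\}}{|J_1|\,|J_2|}=n\sum_J|J|\Delta_J^2,$$

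and its truncated form $\tilde\Lambda(\mathcal I_1,\mathcal I_2)=n\sum_J|J|\Delta_J\phi_J$. Our indices are

$$\Lambda_n=\max_{\mathcal I_1,\mathcal I_2}\frac{\Lambda(\mathcal I_1,\mathcal I_2)}{\#\mathcal I_1+\#\mathcal I_2},\qquad\tilde\Lambda_n=\max_{\mathcal I_1,\mathcal I_2}\frac{\tilde\Lambda(\mathcal I_1,\mathcal I_2)}{\#\mathcal I_1+\#\mathcal I_2}.\tag{2.2}$$

Like the index of [15], they depend only on the copula. They use indicators of slices where [15] uses indicators of half-lines. Clearly $\tilde\Lambda_n\le\Lambda_n$. We record three further population properties.

**Proposition 1.** *Let $P=(1-\varepsilon)\Pi+\varepsilon G$.*

*(i) If $\operatorname{pr}(U\le\tau_1\mid V=\tau_2)=\tau_1$ for every $\tau_1\in\mathcal I_1$ and almost every $\tau_2\in\mathcal I_2$, then $\Lambda(\mathcal I_1,\mathcal I_2)=0$.*

*(ii) If $P$ has a density bounded by $B$, then $\Lambda_n\le B\tilde\Lambda_n+n\varepsilon^2$.*

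*(iii) For every $G$, $\Lambda_n\le\tilde\Lambda_n+4n^2\varepsilon^3+n\varepsilon^2$.*

The hypothesis in (i) is the interval quantile independence of [15], written on the copula scale. Parts (ii) and (iii) give two situations in which the truncation is immaterial.

### 2.3. Asymptotic properties

Theorem 1 bounds the performance of all rank tests.

**Theorem 1.** *For every $n\ge3$, every $\varepsilon\in[0,1]$ and every copula $G$,*

$$\delta_n\le K\left\{(\Lambda_n+n\varepsilon^2)^{1/2}(\log n)^{3/2}+n^{-1}\right\}.$$

The proof is a truncated second moment calculation. We bound the resulting multiple integrals one point at a time, as in Khas'minskii's lemma [12]. The main step is to show that each one-point integral is controlled by (2.2), even though the nearest earlier point may be different in the two coordinates.

We next construct a test. Fix windows that attain $\tilde\Lambda_n$, and put $k=\#\mathcal I_1+\#\mathcal I_2$ and $\mu=\tilde\Lambda(\mathcal I_1,\mathcal I_2)=k\tilde\Lambda_n$. A *guess* $z\in\{0,\dots,n\}^k$ assigns an integer to each of the $k$ intervals. The guess is *true* if each integer is the number of observations of that coordinate lying to the left of that interval.

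Consider a slice $J_1=(x,x+h]$ in an interval with left endpoint $x_0$ and assigned integer $z_0$. Its set of candidate ranks is

$$\hat J_1=\{j\in\{1,\dots,n\}:|j-z_0-n(x-x_0)|\le(4K_0+1)L^{1/2}nh\}.$$

Define $\hat J_2$ in the same way. With the convention $\max\emptyset=0$, let

$$a_z(x,y)=\max\{\phi_J:x\in\hat J_1,\ y\in\hat J_2\},\qquad T_z=\sum_{i=1}^na_z(R_i,S_i)-\frac1n\sum_{x,y=1}^na_z(x,y).$$

The *interval scan* rejects $H_0$ when $\max_zT_z\ge\mu/2$.

**Theorem 2.** *There is an absolute constant $K_2$ such that, for every $n\ge3$, $\varepsilon$ and $G$ with $\tilde\Lambda_n\ge K_2\log^2n$, the interval scan has size at most $1/n$ and type II error at most $K(\log^{-2}n+n^{1/2}\varepsilon)$.*

Theorems 1 and 2 and Proposition 1 immediately give the characterization.

**Corollary 1.** *Assume that $n\varepsilon^2\log^3n\to0$. Assume also that either the density of $P$ is bounded uniformly in $n$, or $\varepsilon=o(n^{-2/3}/\log n)$.*

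1. *If $\Lambda_n\log^3n\to0$, every rank test is asymptotically powerless.*
2. *If $\Lambda_n/\log^2n\to\infty$, the interval scan is consistent.*

Let $\Lambda_n(G)$ be the index computed from $G$ itself. Then $\Lambda_n=\varepsilon^2\Lambda_n(G)$. Under the assumptions of Corollary 1, the critical fraction is therefore $\Lambda_n(G)^{-1/2}$, up to a factor between $(\log n)^{-3/2}$ and $\log n$.

The second assumption cannot simply be dropped. Let $\varepsilon=n^{-\beta}$ with $1/2<\beta<2/3$, and take $\ell=\ell_r\asymp n^{\beta-1-\eta}$ with $0<\eta<2-3\beta$. Let $G$ put $V=U$ on $(0,\ell]$ and spread its remaining mass uniformly over $(\ell,1]^2$. Then $\delta_n\le2n\varepsilon\ell\to0$. However, the diagonal cells of $(0,\ell]^2$ give $\Lambda_n\gtrsim n\varepsilon^2(n\ell)^{1/2}\to\infty$.

### 2.4. Examples

We now compute the detection boundary for two families of fixed copulas.

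**Example 1: Dependence that tightens near one quantile.** Fix $\tau\in(0,1)$ and $\theta\in(0,1]$, and put $t_j=\tau+(1-\tau)j^{-\theta}$. Define classes $\Omega_0=(0,\tau]$ and $\Omega_j=(t_{j+1},t_j]$ for $j\ge1$. Let $G$ have density $1/|\Omega_j|$ on $\Omega_j\times\Omega_j$ and zero elsewhere. The two variables thus fall in the same class and are independent within it.

**Example 2: Fractal dependence.** Let $1<\alpha<2$. Suppose that, for some $C$ and all $t\in(0,1]$, every square of side $t$ has $G$-mass at most $Ct^\alpha$, and the support of $G$ is covered by at most $Ct^{-\alpha}$ such squares.

**Corollary 2.** *Let $\varepsilon=n^{-\beta}$ with $\beta>1/2$. Then $\delta_n\to1$ if $\beta<\beta^*$ and $\delta_n\to0$ if $\beta>\beta^*$, where*

$$\beta^*=\frac12+\frac1{2\theta+4}\ \text{ in Example 1},\qquad\beta^*=1-\frac\alpha4\ \text{ in Example 2}.$$

In Example 2 the boundary is attained at level zero, that is, by the whole square. In Example 1 it is attained by a bounded number of intervals of length about $n^{-\theta/(\theta+2)}$ near $\tau$. In that example the level-zero signal already tends to zero for $\beta>1/2+1/(4\theta+4)$, so short intervals change the exponent.

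## 3. Application to Computational Limits

The interval scan examines $(n+1)^k$ guesses, which is polynomial in $n$ when $k$ is bounded. We now show that large $k$ is sometimes necessary, and that the resulting cost is unlikely to be avoidable.

Let $M=2^m$ and set

$$n=M^{44},\quad\varepsilon=M^{-27},\quad k_0=M^2,\quad Q=M^3,\quad D=M^{13},\quad h=M^{-28}.$$

For $a=1,\dots,k_0$ let $x_a=(a-1/2)/k_0$ and $I_a=(x_a,x_a+DQh]$. Each $I_a$ is an interval of level $6m$, with slices

$$J(a,i,o)=x_a+(iQ+o)h+(0,h],\qquad0\le i<D,\quad0\le o<Q.$$

Define the disjoint regions

$$E(a,o;a',o')=\bigcup_iJ(a,i,o)\times J(a',i,o'),$$

and put $E=\bigcup_{a,a'}E(a,0;a',0)$ and $W=\bigcup_{a,i}J(a,i,0)$. Let $G$ have density

$$(k_0h)^{-1}\mathbf 1_E+(1-|W|)^{-1}\mathbf 1_{W^c\times W^c}.\tag{3.1}$$

Each section of $E$ through a point of $W$ has length $k_0h$, so $G$ is a copula.

In the *partite planted clique problem*, $N$ vertices are divided into known groups of equal size. Under the null, edges appear independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each group, and the chosen vertices are all joined. The partite planted clique conjecture [5] asserts that, with $o(N^{1/2})$ groups, every randomized polynomial-time test is asymptotically powerless.

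**Theorem 3.** *Consider (1.1) with the parameters above and $G$ given by (3.1), and let $m\to\infty$.*

1. *The density of $P$ tends uniformly to one, and $\Lambda(\mathcal I_1,\mathcal I_2)\le4/M$ whenever $\#\mathcal I_1=\#\mathcal I_2=1$, whatever the two levels.*
2. *We have $\tilde\Lambda_n\ge M/8$, and the interval scan is consistent.*
3. *Consider partite planted clique with $N=2M^5$ vertices and $2M^2$ groups. There is a randomized polynomial-time map from graphs to rank data whose output is within total variation $o(1)$ of $\mathbb P_0$ under the null, and of $\mathbb P_1$ under the alternative.*

*Consequently, if the partite planted clique conjecture holds, every randomized polynomial-time rank test is asymptotically powerless along this sequence.*

Parts 1–3 are unconditional. Parts 1 and 2 show that Corollary 1 would be false if (2.2) were restricted to single intervals.

Hardness results of this kind usually concern a high dimensional unknown parameter [4, 6, 10]. Here the observations are bivariate and the alternative is fully specified. If the margins were known, the likelihood ratio test would be consistent and would need one pass through the data. The difficulty comes entirely from not knowing which ranks correspond to which quantile levels.

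## 4. Concluding Remarks

For the sparse alternatives of Corollary 1, the power of ranks is governed, up to logarithms, by the chi-square signal per interval in (2.2). This gives the quantile intervals of [15] a role in optimality theory. It also shows how they should be used: in unions, and with a resolution tied to their length.

The results have several limitations. The interval scan uses knowledge of the alternative, and we have not treated adaptation over large classes. We do not claim that the logarithmic factors are sharp. For unbounded densities and $\varepsilon$ between about $n^{-2/3}$ and $n^{-1/2}$, Theorems 1 and 2 remain valid, but we have not shown that they meet for every $G$. A characterization in that range, and one for dense alternatives, remain open.

## APPENDIX A: PROOFS OF (2.1) AND PROPOSITION 1

By Bernstein's inequality, the number of points of a uniform sample in a fixed interval of length $t$ is within $Kn\omega(t)$ of $nt$ with probability at least $1-2n^{-6}$. Apply this to the at most $n^2$ intervals with endpoints in $\{0,1/n,\dots,1\}$. Every interval lies between two of these, the inner one possibly empty, whose lengths differ from its own by at most $2/n$. This gives (2.1) with probability at least $1-n^{-2}$.

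(i) For a slice $J_2$ of $\mathcal I_2$, integration gives $\operatorname{pr}(U\le u,V\in J_2)=u|J_2|$ for $u\in\mathcal I_1$. By continuity this holds on the closure of $\mathcal I_1$. Taking differences gives $\Delta_J=0$.

(ii) Put $g_J=G(J)/|J|$, so that $\Delta_J=\varepsilon(g_J-1)\ge-\varepsilon$. The cells with $\Delta_J\le0$ contribute at most $n\varepsilon^2$ to $\Lambda$. For the other cells $\Delta_J^2\le B\Delta_J\phi_J$, since $B\ge1$.

(iii) Let $\ell$ and $h$ be the interval and slice lengths of $\mathcal I_1$. Uniformity of the second margin gives $g_J\le1/h$. If $h\ge\varepsilon$, then $\Delta_J\le1$ for all $J$, and hence

$$\Lambda(\mathcal I_1,\mathcal I_2)\le\tilde\Lambda(\mathcal I_1,\mathcal I_2)+n\varepsilon^2.\tag{A.1}$$

In all cases,

$$\Lambda(\mathcal I_1,\mathcal I_2)\le n\varepsilon^2\Big(1+\sum_J|J|g_J^2\Big).\tag{A.2}$$

If $h<\varepsilon$, the sum in (A.2) is at most $G(\mathcal I_1\times\mathcal I_2)/h\le\#\mathcal I_1\,\ell/h\le4nh\,\#\mathcal I_1\le4n\varepsilon\,\#\mathcal I_1$. Dividing by $\#\mathcal I_1+\#\mathcal I_2$ completes the proof. □

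## APPENDIX B: PROOF OF THEOREM 1

Put $\kappa=L^3(\Lambda_n+n\varepsilon^2)$. By enlarging $K$, we may assume that $n\ge16$, that $\varepsilon>0$ and that $\kappa$ is below a small absolute constant.

For $u\in(0,1)^j$ we append the coordinates $u_0=0$ and $u_{-1}=1$. For $i\ge1$, let $d_i(u)$ be the distance from $u_i$ to $\{u_{-1},u_0,\dots,u_{i-1}\}$. Call $u,u'\in(0,1)^j$ *matched* if

$$|(u_i-u_l)-(u'_i-u'_l)|\le K_1\,\omega\big(\min\{|u_i-u_l|,|u'_i-u'_l|\}\big)\quad\text{for all }-1\le i,l\le j.\tag{B.1}$$

Initial segments of matched vectors are matched.

**Lemma 1.** *The constant $K_1$ can be chosen so that the following holds. If two regular samples give the same ranks to $j$ specified indices, then their subvectors at these indices are matched.*

*Proof.* The two differences in (B.1) have the same sign. Call their absolute values $t\le t'$. The two empirical increments are equal, so (2.1) gives $t'-t\le2K_0\omega(t')\le t'/2+KL/n$. Hence $t'\le2t+KL/n$ and $\omega(t')\le K\omega(t)$. □

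**Lemma 2.** *Let $n/2\le m\le n$, and let $u\in(0,1)^j$ have distinct coordinates. For $m$ independent uniform points, the probability that the numbers of points below $u_1,\dots,u_j$ take prescribed values is at most $K^j\prod_{i=1}^j\{1+nd_i(u)\}^{-1/2}$.*

*Proof.* We may assume $j\ge1$. Let $s_0,\dots,s_j$ be the spacings determined by $u$. The counts in these spacings are independent Poisson variables with means $ms_l$, conditioned to sum to $m$. The conditioning event has probability at least $1/(e\,m^{1/2})$. Every atom of a Poisson law with mean $\lambda$ is at most $K(1+\lambda)^{-1/2}$. The required probability is therefore at most

$$K^j(1+n)^{1/2}\prod_{l=0}^j(1+ns_l)^{-1/2}.$$

Insert $u_1,\dots,u_j$ in turn. The point $u_i$ splits a spacing $s$ into parts $d_i(u)$ and $s-d_i(u)\ge s/2$. Hence $\prod_l(1+ns_l)\ge(1+n)2^{-j}\prod_i\{1+nd_i(u)\}$. □

Let $(u_i,v_i)$ and $(u'_i,v'_i)$, $i=1,\dots,j$, be independent with law $G$. Put $Z_0=1$ and

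$$Z_j=\mathbb E\left[\frac{\mathbf 1(u,u'\text{ are matched})\,\mathbf 1(v,v'\text{ are matched})}{\prod_{i=1}^j\{1+nd_i(u)\}^{1/2}\{1+nd_i(v)\}^{1/2}}\right].$$

**Lemma 3.** *For $j\ge1$, $n^3\varepsilon^2Z_j\le Kj\kappa Z_{j-1}$.*

*Proof.* Fix the first $j-1$ points of both samples, and assume that they are matched in both coordinates. We integrate over the two remaining points.

*Step 1: assigning levels.* For $d\in[0,1]$, let $r(d)$ be the largest $r\le\bar r$ with $d\le\ell_r$. If $r=r(d)<\bar r$, then $d>\ell_r/4$. Also $nh_r\le(n\ell_r)^{1/2}$ and $n\ell_{\bar r}<4L$. Therefore

$$(1+nd)^{-1/2}\le\frac{w_r}{nh_r}\quad\text{for }r=r(d),\tag{B.2}$$

where $w_r=2$ for $r<\bar r$ and $w_{\bar r}=2L^{1/2}$. Note that $\sum_rw_r\le KL$.

*Step 2: one coordinate.* Fix $r$ and write $\ell=\ell_r$, $h=h_r$. Since $\ell\ge L/n$, we have $\omega(\ell)\le2\ell$ and $\omega(\ell)\le4L^{1/2}h$. Let $\mathcal T$ be the set of values $(x,x')$ of $(u_j,u'_j)$ for which $u,u'$ are matched and $r(d_j(u))=r$. For each $(x,x')\in\mathcal T$ there is an index $i<j$ with $|x-u_i|\le\ell$. By (B.1),

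$$|x'-u'_i|\le(1+2K_1)\ell,\qquad|(x'-x)-(u'_i-u_i)|\le KL^{1/2}h.\tag{B.3}$$

Let $(y,y')\in\mathcal T$ have index $l$, and suppose that $|x-y|\le h$ or $|x'-y'|\le h$. Then $\min\{|u_i-u_l|,|u'_i-u'_l|\}\le K\ell$. By (B.1), the displacements $u'_i-u_i$ and $u'_l-u_l$ differ by at most $KL^{1/2}h$. By (B.3), both $|x-y|$ and $|x'-y'|$ are then at most $KL^{1/2}h$.

Form a bipartite graph on two copies of the slices of level $r$, joining $J_1$ to $J'_1$ when $J_1\times J'_1$ meets $\mathcal T$. We have just shown that all degrees are at most $KL^{1/2}$. Every slice of positive degree is within $K\ell$ of one of the $2(j+1)$ points $u_i,u'_i$, $-1\le i<j$. All such slices therefore lie in a window $\mathcal I_1$ of level $r$ with $\#\mathcal I_1\le Kj$.

*Step 3: both coordinates.* Fix levels $r_1,r_2$ and apply Step 2 in each coordinate. We obtain windows with $\#\mathcal I_1+\#\mathcal I_2\le Kj$, and a product graph on their cells with degrees at most $KL$. The probability that the last two points preserve both matchings and have these levels is at most

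$$\sum_{J\sim J'}G(J)G(J')\le\frac12\sum_{J\sim J'}\{G(J)^2+G(J')^2\}\le KL\sum_{J\subseteq\mathcal I_1\times\mathcal I_2}G(J)^2.$$

Since $\varepsilon G(J)=|J|(\Delta_J+\varepsilon)$ and $|J|=h_{r_1}h_{r_2}$,

$$\frac{n\varepsilon^2}{h_{r_1}h_{r_2}}\sum_JG(J)^2\le2\Lambda(\mathcal I_1,\mathcal I_2)+2n\varepsilon^2\le Kj(\Lambda_n+n\varepsilon^2).$$

By (B.2), these levels contribute at most $Kw_{r_1}w_{r_2}Lj(\Lambda_n+n\varepsilon^2)/(n^3\varepsilon^2)$ to the integral. Sum over $r_1,r_2$, and then integrate over the first $j-1$ points. □

*Proof of Theorem 1.* Generate the sample by placing each index in a set $A$ independently with probability $\varepsilon$. Draw the observations in $A$ from $G$ and the others from $\Pi$. Define

$$f_A(r,s)=(n!)^2\operatorname{pr}(R=r,\ S=s,\text{ both coordinate samples are regular}\mid A),$$

and let $f$ be the average of $\mathbf 1(|A|\le n^{1/2})f_A$ over $A$. Then $0\le f\le d\mathbb P_1/d\mathbb P_0$.

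Write $\mathbb E_0$ for expectation under $\mathbb P_0$, and put $p=1-\mathbb E_0f$. Markov's inequality applied to $|A|(|A|-1)$, together with (2.1), gives $p\le2n\varepsilon^2+2n^{-2}$. By the Cauchy–Schwarz inequality,

$$2\delta_n\le p+(\mathbb E_0f^2-1+2p)^{1/2}.\tag{B.4}$$

Given $A$, permuting the $U_i$ outside $A$, or separately the $V_i$ outside $A$, changes neither the law of the sample nor its regularity. Thus $f_A$ depends only on the subvectors $(R_A,S_A)$.

Fix sets $A,A'$ of size at most $n^{1/2}$. Put $H=A\cap A'$, $j=|H|$, $a=|A\setminus H|$ and $a'=|A'\setminus H|$. Under $\mathbb P_0$ and given $R_H$, the joint probability function of $R_{A\setminus H}$ and $R_{A'\setminus H}$ is at most $\gamma$ times the product of its two margins, where

$$\gamma=\prod_{i=0}^{a'-1}\frac{n-j-i}{n-j-a-i}\le\exp(2aa'/n).$$

The same holds for $S$, which is independent of $R$. Since $f_A$ and $f_{A'}$ are nonnegative,

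$$\mathbb E_0(f_Af_{A'})\le\gamma^2\,\mathbb E_0\big\{\mathbb E_0(f_A\mid R_H,S_H)\,\mathbb E_0(f_{A'}\mid R_H,S_H)\big\}=\gamma^2\Big\{\frac{n!}{(n-j)!}\Big\}^2\pi(A,A').$$

Here $\pi(A,A')$ is the probability that two independent samples, generated from $A$ and $A'$, are regular in both coordinates and have the same value of $(R_H,S_H)$.

By Lemma 1, this event forces the subvectors indexed by $H$ to be matched in both coordinates. Condition on the whole second sample and on the observations of the first sample indexed by $A$. The remaining $n-|A|\ge n/2$ observations have independent uniform coordinates. Equality of the ranks prescribes how many of them lie below each point indexed by $H$. Applying Lemma 2 in each coordinate gives $\pi(A,A')\le K^jZ_j$. Lemma 3 now yields

$$\mathbb E_0(f_Af_{A'})\le\gamma^2\,j!\,\Big(\frac{K\kappa}{n\varepsilon^2}\Big)^j.$$

Because $aa'\le n$, we have $\gamma^2\le1+K|A||A'|/n\le K$. For independent copies $A,A'$, we have $\operatorname{pr}(|A\cap A'|=j)\le(n\varepsilon^2)^j/j!$ and $\mathbb E(|A||A'|)=n^2\varepsilon^2$. Separating $j=0$ from $j\ge1$, we obtain

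$$\mathbb E_0f^2\le1+Kn\varepsilon^2+K\sum_{j\ge1}(K\kappa)^j\le1+K\kappa.$$

Substitution in (B.4) proves the theorem. □

## APPENDIX C: PROOF OF THEOREM 2

We use the following Bernstein inequality for permutations [3, Theorem 4.3]. Let $\sigma$ be a uniform permutation of $\{1,\dots,m\}$, let $|c_{xy}|\le1$, and put $X=\sum_xc_{x,\sigma(x)}$. Then, for $t>0$,

$$\operatorname{pr}(|X-\mathbb EX|\ge t)\le4\exp\left\{-\frac{t^2}{K(m^{-1}\sum_{x,y}c_{xy}^2+t)}\right\}.\tag{C.1}$$

Since $nh_r\ge1/2$, every guess satisfies $|\hat J_1|\le KL^{1/2}n|J_1|$, and similarly for $\hat J_2$. Also $\phi_J^2\le\Delta_J\phi_J$. Therefore

$$\frac1n\sum_{x,y}a_z(x,y)^2\le\frac1n\sum_J\phi_J^2|\hat J_1||\hat J_2|\le KL\mu.\tag{C.2}$$

*Size.* Under $H_0$, each $T_z$ has mean zero. By (C.1) and (C.2), the size is at most $4(n+1)^k\exp\{-\mu/(KL)\}$. Since $\mu\ge K_2kL^2$, this is at most $1/n$ when $K_2$ is large.

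*Power.* Generate the sample from the set $A$ as in Appendix B. Let $z$ be the true guess, write $a=a_z$, and regard $R_A$ and $S_A$ as sets. We bound three contributions to $T_z$.

First, suppose that both coordinate samples are regular. By (2.1) and $\omega(\ell_r)\le4L^{1/2}h_r$, the event $(U_i,V_i)\in J$ implies $(R_i,S_i)\in\hat J_1\times\hat J_2$. Hence

$$\sum_{i\in A}a(R_i,S_i)\ge\sum_{i=1}^n\sum_J\mathbf 1\{i\in A,\ (U_i,V_i)\in J\}\,\phi_J.$$

The right side is a sum of $n$ independent variables in $[0,1]$, with total mean $n\sum_J|J|(\Delta_J+\varepsilon)\phi_J\ge\mu$. By Chebyshev's inequality, it is below $3\mu/4$ with probability at most $16/\mu$.

Second, condition on $A$, on the observations in $A$, and on the two unordered sets of remaining coordinates. This determines $z$, $R_A$ and $S_A$. The remaining ranks are paired by a uniform bijection. The conditional mean of $\sum_{i\notin A}a(R_i,S_i)$ is therefore at least

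$$\frac1n\sum_{x,y}a(x,y)-\Gamma,\qquad\text{where}\quad\Gamma=\frac1n\sum_{x\in R_A\text{ or }y\in S_A}a(x,y).$$

We have $|A|\le n/2$ except with probability $2\varepsilon$. In that case, by (C.1) and (C.2), the sum falls more than $\mu/8$ below its conditional mean with probability at most $1/n$, provided $K_2$ is large.

Third,

$$\Gamma\le\frac1n\sum_J\phi_J\big(|R_A\cap\hat J_1|\,|\hat J_2|+|\hat J_1|\,|S_A\cap\hat J_2|\big).$$

Both $G$ and $\Pi$ have uniform margins, so $A$ is independent of the vector $(U_i)$. That vector determines $R$ and $\hat J_1$. Thus $\mathbb E|R_A\cap\hat J_1|\le K\varepsilon L^{1/2}n|J_1|$, and likewise in the second coordinate. Using the deterministic bounds on $|\hat J_1|$ and $|\hat J_2|$, and then the Cauchy–Schwarz inequality,

$$\mathbb E\Gamma\le KLn\varepsilon\sum_J|J|\phi_J\le KL(n\varepsilon^2\mu)^{1/2}.$$

Since $\mu\ge L^2$, Markov's inequality gives $\operatorname{pr}(\Gamma>\mu/8)\le Kn^{1/2}\varepsilon$.

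Outside these exceptional events, $T_z\ge3\mu/4-\mu/8-\mu/8=\mu/2$. Their total probability, including failure of regularity, is at most $K(L^{-2}+n^{1/2}\varepsilon)$. □

## APPENDIX D: PROOF OF COROLLARY 2

In this appendix, implied constants may depend on $G$.

*Example 1.* Put $j_0=\lceil n^{1/(\theta+2)}\rceil$, and let $\ell,h$ be the interval and slice lengths of $\mathcal I_1$. By Jensen's inequality, omitting the averaging in the second coordinate can only increase $\sum_J|J|g_J^2$. Hence

$$\sum_J|J|g_J^2\le\sum_{j\ge0}\sum_{J_1\subseteq\mathcal I_1}\frac{|J_1\cap\Omega_j|^2}{h|\Omega_j|}\le\sum_{j\ge0}\min\Big\{1,\frac{|\mathcal I_1\cap\Omega_j|}h\Big\}\le j_0+\frac{\min(\ell\,\#\mathcal I_1,\ j_0^{-\theta})}h.$$

The last term is at most $2\,\#\mathcal I_1(nj_0^{-\theta})^{1/2}\le2j_0\,\#\mathcal I_1$. By (A.2), $\Lambda_n\lesssim n\varepsilon^2j_0$, and Theorem 1 applies when $\beta>\beta^*$. At level zero, the same display with $j_0$ replaced by $\lceil n^{1/(2\theta+2)}\rceil$ gives the claim made after Corollary 2.

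For $j_0\le j<2j_0$ we have $|\Omega_j|\asymp j_0^{-\theta-1}$. Choose a level with $\ell\asymp j_0^{-\theta}$, with a small enough constant that $h\le|\Omega_j|/3$ for these $j$. A bounded number of intervals of this level covers these classes; use them in both coordinates. The cells inside $\Omega_j\times\Omega_j$ fill at least one ninth of it and have $\Delta_J\asymp\varepsilon/|\Omega_j|$. Thus

$$\tilde\Lambda_n\gtrsim\min\big(n\varepsilon^2j_0,\ n\varepsilon j_0^{-\theta}\big)\asymp\min\big\{n^{2(\beta^*-\beta)},\ n^{2/(\theta+2)-\beta}\big\}.$$

Since $\theta\le1$, we have $\beta^*\le2/(\theta+2)$. Theorem 2 therefore applies when $\beta<\beta^*$.

*Example 2.* By symmetry, suppose that $\mathcal I_1$ has the shorter slices, with interval and slice lengths $\ell,h$. Each cell is a union of squares of side $h$, so $g_J\le Ch^{\alpha-2}$. Hence

$$\sum_J|J|g_J^2\le Ch^{\alpha-2}\ell\,\#\mathcal I_1\lesssim n^{1-\alpha/2}\,\#\mathcal I_1,$$

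and (A.2) gives $\Lambda_n\lesssim n^{2-\alpha/2}\varepsilon^2$.

At level zero, the support of $G$ meets $O(h_0^{-\alpha})$ cells. The Cauchy–Schwarz inequality gives $\sum_JG(J)^2\gtrsim h_0^\alpha$. The level-zero signal is therefore

$$n\varepsilon^2\Big\{h_0^{-2}\sum_JG(J)^2-1\Big\}\gtrsim n^{2-\alpha/2}\varepsilon^2.$$

Since $h_0\ge\varepsilon$ for large $n$, (A.1) gives the same lower bound for $\tilde\Lambda_n$. Theorems 1 and 2 complete the proof. □

## APPENDIX E: PROOF OF THEOREM 3

Since $\varepsilon/(k_0h)=1/M$, the density of $P$ is

$$1+M^{-1}\mathbf 1_E+\rho,\qquad\text{where }\sup|\rho|\le\varepsilon.\tag{E.1}$$

Each region $E(a,o;a',o')$ has area $Dh^2=M^{-43}$, and $|E|=M^{-39}$.

*Part 1.* Uniform convergence follows from (E.1). For two single intervals, (E.1) also gives

$$\Lambda(\mathcal I_1,\mathcal I_2)\le2nM^{-2}\sum_J\frac{|J\cap E|^2}{|J|}+2n\varepsilon^2.$$

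Call an interval long if its length exceeds $1/k_0$. An interval that is not long meets at most one $I_a$. The slices of a long interval are dyadic and longer than $Qh$, so $W$ fills at most a fraction $1/Q$ of each of them.

Suppose that $\nu\in\{0,1,2\}$ of the two intervals are long. Then $|J\cap E|\le Q^{-\nu}|J|$ for each cell, and $\sum_J|J\cap E|\le k_0^\nu Dh^2$. Since $k_0\le Q$, we get $\Lambda(\mathcal I_1,\mathcal I_2)\le2M^{-1}+2M^{-10}\le4/M$.

*Part 2.* Take both windows to be $\bigcup_aI_a$, at level $6m$. The set $E$ is a union of cells, on each of which $\Delta_J=M^{-1}-\varepsilon\in[1/(2M),1]$. Hence $\tilde\Lambda(\mathcal I_1,\mathcal I_2)\ge n|E|/(4M^2)=M^3/4$. Dividing by $2k_0$ gives $\tilde\Lambda_n\ge M/8$. Since $n\varepsilon^2\to0$, Theorem 2 gives consistency.

*Part 3.* The graph has $2k_0$ groups of $Q$ vertices. Label the vertices of the first $k_0$ groups by $(a,o)$, and those of the last $k_0$ groups by $(a',o')$. We convert the edges between these two halves into Poisson counts, using a device from [6, 10].

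Let $p_0$ and $p_1$ be the Poisson laws with means $2M$ and $2M+2$. For $j\le(2+\log2)M$,

$$p_1(j)/p_0(j)=e^{-2}(1+1/M)^j\le2.$$

By a Chernoff bound, the negative part of $2p_0-p_1$ therefore has mass at most $Ke^{-M/K}$. Let $p_-$ be its positive part, normalized to a probability law. Then $(p_1+p_-)/2$ is within $Ke^{-M/K}$ of $p_0$ in total variation.

For each pair of vertices $(a,o),(a',o')$, draw a count from $p_1$ if they are joined and from $p_-$ otherwise. Place that many independent uniform points in $E(a,o;a',o')$. On the rest of the unit square, place a Poisson process of intensity $2n$. Select $n$ of the points at random, in random order, and output their ranks. If there are fewer than $n$ points, output anything. The procedure can be carried out in polynomial time, with total variation error $o(1)$ from finite precision.

There are $M^{10}$ regions, so the accumulated error $KM^{10}e^{-M/K}$ tends to zero. Under the null, the point set is within $o(1)$ of a Poisson process of intensity $2n$, which has at least $n$ points with probability tending to one. The output is thus within $o(1)$ of $\mathbb P_0$.

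Under the alternative, condition on the clique vertices $(a,o_a)$ and $(a',o'_{a'})$. By the same argument, the selected points are within $o(1)$ of an independent sample from the density proportional to $1+M^{-1}\mathbf 1_{E'}$, where

$$E'=\bigcup_{a,a'}E(a,o_a;a',o'_{a'}).$$

It remains to show that ranks cannot distinguish $E'$ from $E$. Let $\psi_1$ be the continuous map of $[0,1]$ that fixes $0$ and $1$, translates each $I_a$ by $o_ah$, and is linear on the gaps. Define $\psi_2$ similarly from the $o'_{a'}$. The gaps have length at least $1/(4k_0)$, so all slopes are $1+O(k_0Qh)=1+O(M^{-23})$. Both maps are therefore increasing bijections, and $\psi_1\times\psi_2$ carries $E$ onto $E'$.

Apply $\psi_1^{-1}\times\psi_2^{-1}$ to the sample. The ranks are unchanged, and the sampling density becomes

$$\frac{\{1+M^{-1}\mathbf 1_E(u,v)\}\,\psi_1'(u)\,\psi_2'(v)}{1+M^{-40}}.$$

This differs from (E.1) by $O(M^{-23})$, uniformly in $(u,v)$ and in the clique. The density (E.1) is at least $1/2$, so the chi-square divergence for one observation is $O(M^{-46})$. For $n=M^{44}$ observations, the total variation distance is $O(1/M)$. The output is thus within $o(1)$ of $\mathbb P_1$.

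Finally, $n$ is polynomial in $N$, and $2M^2=o(N^{1/2})$. Composing this map with a polynomial-time rank test gives a polynomial-time test for partite planted clique with the same size and power up to $o(1)$. This proves the last assertion. □
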